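# The Exact Accuracy of Gaussian-Mixture Variational Inference: An Airy Obstruction and Its Consequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** One Gaussian approximates a regular posterior based on $n$ observations to within $n^{-1/2}$ in total variation. Variational inference often uses a mixture of $M$ Gaussians instead, and we determine what this gains. For every regular one-dimensional posterior with non-zero limiting skewness coefficient, the optimal error has exact order $n^{-(2M+1)/6}$ in total variation and $n^{-(2M+1)/3}$ in Kullback–Leibler divergence. The lower bounds hold in every dimension, with no restriction on weights, means or covariances. The proof adapts the common variance shift of Zhang and Zhang. The shift turns the cubic term of the log-posterior into an Airy solution of the heat equation, and a count of sign changes to the right of a parabola shows that $M$ components can match at most $2M$ coefficients. A Gauss quadrature attains this order. In dimension $d$, a mixture improves on the rate of one Gaussian exactly when $M$ exceeds the slice rank of the cubic term. For generic posteriors and non-integer $2\beta>1$, accuracy $n^{-\beta}$ takes $\Theta(d^{\lfloor2\beta\rfloor})$ components.

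*MSC2020:* Primary 62F15, 62E17; secondary 35K05, 65D32.

## 1. Introduction

The accuracy of variational inference is limited by the distance from the posterior to the variational family. For Gaussian mixtures and large samples, this distance is governed by the number of Taylor coefficients of $e^{u^3}$ that a positive sum of exponentials of quadratics can reproduce. We compute that number and convert it into matching upper and lower bounds.

**Gaussian approximations of posteriors.** The Bernstein–von Mises theorem says that a regular posterior is asymptotically Gaussian. Katsevich and Rigollet (2024, Corollary 2.1 and Theorem 2.2) bound the total-variation error of Gaussian variational inference by $O(d/\sqrt n)$ and identify its leading term, a cubic polynomial. Durante, Pozza and Szabó (2024) reach $n^{-1}$, up to logarithmic factors, with a skew-symmetric family. A long-standing way to enlarge the variational family is to use mixtures (Jaakkola and Jordan, 1998; Gershman, Hoffman and Blei, 2012; Lambert et al., 2022).

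**The question.** How accurately can $M$ Gaussians approximate a regular posterior? Huix et al. (2024, Section 1) point out the lack of approximation guarantees for mixture families. Their Theorem 7 gives a Kullback–Leibler bound of order $(\log M)/M$ for components with a fixed covariance, when the target is itself a location mixture with that covariance. They contrast this setting with the large-sample regime of Katsevich and Rigollet. Ma, Wu and Yang (2025) also treat targets that are location mixtures. Yang, Pati and Bhattacharya (2020) bound the estimation risk of mixture variational posteriors, which is a different quantity. The classical $\log M$ bound on the gain from mixing does not determine the approximation error either, as Kviman (2026) explains. For fixed $M\ge2$, we know of no earlier rate better than the one-Gaussian rate $n^{-1/2}$, and of no lower bound.

**Main result.** Theorem 3.2 answers the question on the line. If the cubic term of the limiting log-posterior is non-zero, the optimal total-variation error has exact order
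$$n^{-(2M+1)/6}.$$
Each additional component therefore gains a factor $n^{-1/3}$. Mixtures with one shared variance attain the rate. Separate variances, vanishing weights and diverging parameters cannot improve it. The lower bound holds in every dimension.

**Consequences in higher dimension.** Theorem 3.3 identifies the least $M$ that improves on $n^{-1/2}$. For a generic posterior it lies between $d-\sqrt{6d}$ and $d+1$. Theorem 3.4 shows that the number of components needed for accuracy $n^{-\beta}$ grows by a factor of order $d$ each time $\beta$ crosses a multiple of $1/2$.

**Proof architecture.** Zhang and Zhang (2026) determined the order of the polynomial system of Ho and Nguyen (2016), which governs over-fitted mixtures. They multiply its generating function by a Gaussian factor so that all formal variances become positive. They then apply the zero count of Kalai, Moitra and Valiant (2010), and prove sharpness by Gauss–Hermite quadrature. We follow this plan with a different target. After the shift, our target is a tilted Airy function with infinitely many sign changes, so the global zero count gives no information. We count inside a moving half-line, using Sturm's principle (Matano, 1982; Angenent, 1988). Our witness uses the Hankel-determinant construction of Lindsay (1989), together with an identity that excludes its degenerate case.

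**Organisation.** Section 2 gives the coefficient theorem, and Section 3 its consequences for posteriors. Section 4 works out the case of two components, and Section 5 lists remaining questions. Appendices A–C contain the proofs, and Appendix D comments on the hypotheses.

## 2. Main theorem and proof architecture

**Definition 2.1 (Exponential mixtures and jets).** Let $\mathcal E_M$ be the set of functions on $\mathbb R^d$ of the form
$$\Phi(u)=\sum_{j=1}^M w_j\,e^{a_j(u)+b_j(u)},\qquad w_j\ge0,\quad\sum_jw_j=1,$$
where the $a_j$ are real linear forms and the $b_j$ are real quadratic forms of any signature. For $d=1$ we write the exponents as $a_ju+b_ju^2$. The *$r$-jet* of a function is its Taylor polynomial of degree $r$ at $0$, and $f\equiv_r g$ means that the $r$-jets agree. We write $\mathcal J_r\cong\mathbb R^r$ for the space of univariate $r$-jets with constant term $1$.

The Ho–Nguyen system is the equation $\Phi\equiv_r1$. A skewed posterior leads to $\Phi\equiv_r e^{\kappa u^3}$.

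**Theorem 2.2 (Exact order of the cubic exponential).** *Let $d=1$, $M\ge1$ and $\kappa\neq0$.*

*(i) The jet of $e^{\kappa u^3}$ has a neighbourhood in $\mathcal J_{2M}$ in which every point is the jet of a function $e^{bu^2}\sum_{j=1}^Mw_je^{a_ju}\in\mathcal E_M$, with parameters in a fixed bounded set.*

*(ii) The jet of $e^{\kappa u^3}$ has a neighbourhood in $\mathcal J_{2M+1}$ that contains the jet of no member of $\mathcal E_M$.*

The family has $3M-1$ parameters, so for $M\ge2$ a dimension count cannot give part (ii). The proof is in Appendix A and has three steps. By rescaling $u$, take $\kappa=1/3$.

For existence, multiply the target by $e^{vu^2/2}$. When $v$ is large, the resulting moment matrix is positive definite. At the largest $v$ for which it is singular, the $M$-point Gauss rule is exact through degree $2M$, one degree more than usual.

For rigidity, multiply both sides by $e^{tu^2}$ and regard $t$ as time. Component $j$ becomes the Laplace transform of a heat kernel started at position $a_j$ and time $-b_j$. The target becomes the transform of
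$$A(x,t)=e^{tx+2t^3/3}\operatorname{Ai}(x+t^2),\tag{2.1}$$
the heat-equation form of the Airy packet of Berry and Balazs (1979). This solution exists at all real times, so it is defined however early a component starts. To the right of a parabola on which it is negative, it changes sign once. Subtracting a positive component keeps it negative on the parabola and adds at most two sign changes. The difference thus has at most $2M+1$ sign changes in that region, while agreement through order $2M+1$ would force $2M+2$.

Finally, the same count applies to every average of small translates of $A$. Gauss–Hermite quadrature shows that, up to the variance shift, these averages fill a neighbourhood of the target jet. This stability is what allows a statistical lower bound without restrictions on the parameters.

## 3. Statistical consequences and the role of dimension

Let $\pi_n\propto e^{-nV_n}$ be a posterior density on $\mathbb R^d$, with mode $\theta_n$ and Hessian $H_n=\nabla^2V_n(\theta_n)\succ0$. Put
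$$W_n(y)=V_n(\theta_n+H_n^{-1/2}y)-V_n(\theta_n),$$
so that $W_n(0)=0$, $\nabla W_n(0)=0$ and $\nabla^2W_n(0)=I$. Our statements are deterministic and apply along any data sequence with the following property.

**Assumption 3.1 (Regular posterior).** On a fixed ball about $0$, the $W_n$ are smooth and converge uniformly, with all derivatives, to a function $W$. There are $c,C>0$ such that, for all large $n$ and all $y\in\mathbb R^d$,
$$c\log(1+|y|^2)\le W_n(y)\le Ce^{C|y|^2}.$$

This assumption is in force from now on; Remark D.1 gives examples. For $k\ge3$, let $T_k$ and $T_{k,n}$ be the homogeneous Taylor terms of degree $k$ of $-W$ and $-W_n$ at $0$. Write $T=T_3$. Let $\mathcal Q_M$ be the set of all mixtures of at most $M$ non-degenerate Gaussians, and define
$$\mathrm{TV}_{n,M}=\inf_{q\in\mathcal Q_M}\mathrm{TV}(q,\pi_n),\qquad \mathrm{KL}_{n,M}=\inf_{q\in\mathcal Q_M}\mathrm{KL}(q\,\|\,\pi_n).$$
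Rates refer to $n\to\infty$ with $d$ and $M$ fixed. Their constants may depend on $d$, $M$ and the sequence $(W_n)$.

**Theorem 3.2 (Exact rate).** *Suppose $T\ne0$. For all $d,M\ge1$,*
$$\mathrm{TV}_{n,M}\gtrsim n^{-(2M+1)/6},\qquad \mathrm{KL}_{n,M}\gtrsim n^{-(2M+1)/3}.$$
*If $d=1$, both orders are attained by mixtures whose components share one variance.*

On the line, Pinsker's inequality then shows that every mixture minimising the variational objective $\mathrm{KL}(q\|\pi_n)$ up to a constant factor has total-variation error of exact order $n^{-(2M+1)/6}$. When $T\ne0$, two Gaussians cannot reach the skew-symmetric rate $n^{-1}$ in any dimension, while three surpass it on the line.

The real *slice rank* $\operatorname{sr}(T)\le d$ is the least codimension of a linear subspace on which $T$ vanishes identically. A property is *generic* if it holds outside the zero set of a non-zero polynomial.

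**Theorem 3.3 (Threshold for improving on one Gaussian).** *If $M\le\operatorname{sr}(T)$, then $\mathrm{TV}_{n,M}\asymp n^{-1/2}$ and $\mathrm{KL}_{n,M}\asymp n^{-1}$. If $M>\operatorname{sr}(T)$, then $\mathrm{TV}_{n,M}=o(n^{-1/2})$ and $\mathrm{KL}_{n,M}=o(n^{-1})$. For generic $T$, $\operatorname{sr}(T)>d-\sqrt{6d}$.*

**Theorem 3.4 (Components needed for a given accuracy).** *Let $m\ge1$ be an integer.*

*(a) For $0<\beta<(m+1)/2$ there is a constant $C_{m,\beta}$, depending only on $m$ and $\beta$, such that $M\ge C_{m,\beta}\,d^m$ implies $\mathrm{TV}_{n,M}=O(n^{-\beta})$ and $\mathrm{KL}_{n,M}=O(n^{-2\beta})$.*

*(b) If $M\binom{d+2}2+1<\binom{d+m+2}{m+2}$, then $\mathrm{TV}_{n,M}\gtrsim n^{-m/2}$ for generic $(T_3,\dots,T_{m+2})$.*

*Consequently, for $m/2<\beta<(m+1)/2$ and generic Taylor coefficients, the least $M$ with $\mathrm{TV}_{n,M}=O(n^{-\beta})$ is $\Theta(d^m)$.*

The expansion of the posterior through order $n^{-m/2}$ contains $T^m$, which has degree $3m$. Matching its coefficients one at a time would use about $d^{3m}$ components. Part (a) avoids this cost by treating quadratic forms as independent variables.

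## 4. Two components in closed form

For $d=1$ and $M=2$, the construction is explicit. The moments of orders $0$ to $5$ generated by $e^{u^3/3+vu^2/2}$ are $1,0,v,2,3v^2,20v$. The $3\times3$ Hankel determinant is $2v^3-4$, which gives
$$v=2^{1/3},\qquad a_\pm=\frac{1\pm\sqrt3}{v},\qquad w_\pm=\frac{3\mp\sqrt3}{6}.$$
This two-point law has the required moments through order four, and its fifth moment is $8v$. Hence
$$\Phi(u):=e^{-vu^2/2}\left(w_+e^{a_+u}+w_-e^{a_-u}\right)=e^{u^3/3}-\frac v{10}u^5+O(u^6).$$

In the standardised coordinate $x=\sqrt{nH_n}\,(\theta-\theta_n)$, take
$$q_n(x)\propto e^{-x^2/2}\,\Phi(\lambda_nx),\qquad\lambda_n=\left(-\frac{W_n'''(0)}{2\sqrt n}\right)^{1/3}.$$
The quartic term of the log-posterior is $O(n^{-1}x^4)$, so Lemma B.1 gives total-variation error $O(n^{-5/6})$. This rate is optimal when $T\ne0$. The construction needs only one more derivative than the Laplace approximation. Its weights tend to about $0.211$ and $0.789$, and its means are of order $n^{-1/6}$ posterior standard deviations apart.

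## 5. Discussion

**Positivity and the number of parameters.** If each of the $3M-1$ parameters could cancel one coefficient, the rate on the line would be $n^{-M/2}$. The true exponent is smaller because a positive component adds only two sign changes. In high dimension the parameter count does give the correct power of $d$, and the construction that attains it uses component-specific covariances throughout.

**Directions for further work.** The results leave several questions open.

- *Exact exponents for $d\ge2$.* Theorems 3.2–3.4 do not determine the exponent for every pair $(d,M)$, or the component count when $2\beta$ is an integer.
- *Vanishing skewness.* If $T=0$, the quartic term leads to the targets $e^{\pm u^4}$, which our count does not cover.
- *Growing $d$ and $M$.* We have not tracked how the constants in the rates depend on them.
- *Optimisation.* Our lower bounds apply to every algorithm. We do not show that gradient methods attain the upper bounds.

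## Appendix A. Proof of the main theorem

Here $d=1$. The class $\mathcal E_M$ is invariant under $u\mapsto\lambda u$, so we take $\kappa=1/3$. It is also invariant under multiplication by $e^{bu^2}$ for any real $b$. This is the common variance shift of Zhang and Zhang (2026).

### A.1. The shift and the Gauss–Hermite rule

**Lemma A.1.** *Let $r\ge1$ and $\rho>0$. There is $\sigma>0$ such that every jet in a neighbourhood of $1\in\mathcal J_r$ is the jet of*
$$e^{-\sigma^2u^2/2}\,\widehat\nu(u),\qquad\widehat\nu(u)=\int e^{uy}\,\nu(dy),$$
*for a probability measure $\nu$ on $r+1$ points of $[-\rho,\rho]$. Every element of $\mathcal J_r$ is the jet of a member of $\mathcal E_{r+1}$.*

*Proof.* Let $x_0,\dots,x_r$ be the Gauss–Hermite nodes for the standard normal law. Their weights are positive, and the rule is exact through degree $2r+1$ (Szegő, 1975). Choose $\sigma$ with $\sigma\max|x_i|\le\rho$. By the Vandermonde determinant, the map sending $w$ to the jet of $e^{-\sigma^2u^2/2}\sum_iw_ie^{\sigma x_iu}$ is an affine bijection from $\{\sum_i w_i=1\}$ onto $\mathcal J_r$. It sends the quadrature weights to $1$, so nearby jets have positive weights. Any jet can be moved into this neighbourhood by $u\mapsto\lambda u$ with small $\lambda>0$. ∎

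### A.2. The quadrature witness

**Proposition A.2.** *There are $v\in\mathbb R$, distinct real $a_1,\dots,a_M$ and positive $w_1,\dots,w_M$ such that $\sum_jw_je^{a_ju}\equiv_{2M}e^{u^3/3+vu^2/2}$.*

*Proof.* Define a linear functional $\Lambda_v$ on polynomials by $\sum_k\Lambda_v(x^k)u^k/k!=e^{u^3/3+vu^2/2}$. Differentiating in $u$ and comparing coefficients gives
$$\Lambda_v(xf)=\Lambda_v(f'')+v\Lambda_v(f').\tag{A.1}$$

Consider the bilinear form $\Lambda_v(PQ)$ on polynomials of degree at most $M$. It is positive definite for large $v$, because $\Lambda_v((x/\sqrt v)^k)$ tends to the $k$th standard normal moment. It is not positive definite at $v=0$, where $\Lambda_0(x^2)=0$. Fix the largest $v$ at which it is not positive definite, and write $\Lambda=\Lambda_v$. By continuity, the form is positive semidefinite and singular.

Let $P$ be a monic polynomial of least degree with $\Lambda(P^2)=0$. Then $1\le\deg P\le M$, and Cauchy–Schwarz gives
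$$\Lambda(PQ)=0\qquad(\deg Q\le M).\tag{A.2}$$
If $\deg P<M$, then (A.1) with $f=P^2$ and (A.2) give
$$0=\Lambda(P\cdot xP)=2\Lambda(P'^2)+2\Lambda(PP'')+2v\Lambda(PP')=2\Lambda(P'^2),$$
contrary to minimality. So $\deg P=M$, and the form is positive definite in degrees below $M$.

Let $Q$ be the monic polynomial with a simple zero at each real zero of $P$ of odd multiplicity. If $\deg Q<M$, then $PQ$ is non-zero, non-negative and of degree at most $2M-2$. It is then a sum of squares of polynomials of degree below $M$, so $\Lambda(PQ)>0$, contrary to (A.2). Hence $P$ has $M$ distinct real zeros $a_j$.

Let $\ell_j$ be the Lagrange polynomials at these zeros and put $w_j=\Lambda(\ell_j)$. Division by $P$ and (A.2) show that $\Lambda(f)=\sum_jw_jf(a_j)$ whenever $\deg f\le2M$. In particular, $w_j=\Lambda(\ell_j^2)>0$. ∎

### A.3. Sign changes to the right of a parabola

**Fact A.3 (Olver et al., 2010, Chapter 9).** *The Airy function is bounded on $\mathbb R$ and satisfies $\operatorname{Ai}''(x)=x\operatorname{Ai}(x)$. It has a largest zero $\zeta$, is positive on $(\zeta,\infty)$, and has $\operatorname{Ai}'(\zeta)>0$. As $x\to\infty$, $\log\operatorname{Ai}(x)\sim-\frac23x^{3/2}$. For $u>0$, $\int_{\mathbb R}e^{ux}\operatorname{Ai}(x)\,dx=e^{u^3/3}$.*

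Differentiation shows that the function (2.1) satisfies $A_t=A_{xx}$ on $\mathbb R^2$. Fix $\rho>0$ such that $\operatorname{Ai}'>0$ on $[\zeta-3\rho,\zeta+3\rho]$. For a finitely supported probability measure $\nu$ on $[-\rho,\rho]$, put
$$B(x,t)=\int A(x-y,t)\,\nu(dy)=e^{tx+2t^3/3}\int e^{-ty}\operatorname{Ai}(x+t^2-y)\,\nu(dy).\tag{A.3}$$
Then $B$ solves the heat equation. A change of variables in Fact A.3 gives the absolutely convergent integral
$$\int e^{ux}B(x,t)\,dx=\widehat\nu(u)\,e^{u^3/3+tu^2}\qquad(u>-t).\tag{A.4}$$

Let $\xi(t)=\zeta-2\rho-t^2$. Write $S_t(f)$ for the number of sign changes of $f(\cdot,t)$ on $[\xi(t),\infty)$. This is the supremum of the $k$ for which $f(\cdot,t)$ takes non-zero values of alternating sign at some points $\xi(t)\le x_0<\dots<x_k$.

As a function of $z=x+t^2$, the last integral in (A.3) is negative at $\zeta-2\rho$, strictly increasing on $[\zeta-2\rho,\zeta+2\rho]$, and positive for $z\ge\zeta+2\rho$. Therefore
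$$B(\xi(t),t)<0\quad\text{and}\quad S_t(B)=1\qquad\text{for all }t\in\mathbb R.\tag{A.5}$$
Also, $B(x,t)\ge e^{-x^{3/2}}$ for all large $x$, uniformly for $t$ in a compact interval.

The next lemma is a form of Sturm's principle. We include its proof because the boundary moves.

**Lemma A.4.** *Let $f$ be continuous on $\mathbb R\times[t',t'']$ and solve $f_t=f_{xx}$ for $t>t'$. Suppose that, for some $X_0$ and all $t\in[t',t'']$, we have $f(\xi(t),t)<0$ and $f(x,t)>0$ for $x\ge X_0$. Then $S_{t''}(f)\le S_{t'}(f)$.*

*Proof.* Assume $t'<t''$, and take alternating points $x_0<\dots<x_k$ at time $t''$. Choose $X>\max(x_k,X_0)$, and let
$$\Omega=\{(x,t):t'\le t\le t'',\ \xi(t)\le x\le X\}.$$
Let $C_i$ be the connected component of $\{f\neq0\}\cap\Omega$ containing $(x_i,t'')$. It is relatively open and path-connected.

We claim that $C_i$ meets the bottom side $t=t'$. If it meets a lateral side, it contains that whole side, and the claim holds. Suppose that it meets none of these three sides. The function $g=e^{-t}|f|$ vanishes on $\overline{C_i}\setminus C_i$, so its maximum over $\overline{C_i}$ is attained in $C_i$. At that point $g_t\ge0$ and $g_{xx}\le0$. This contradicts $g_t-g_{xx}=-g<0$.

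Join $(x_i,t'')$ to a point $(y_i,t')$ by a path in $C_i$. Consecutive paths carry opposite signs and are therefore disjoint. Disjoint paths from the top to the bottom of a topological rectangle preserve the order of their endpoints. Thus $y_0<\dots<y_k$, and $S_{t'}(f)\ge k$. ∎

Let $K_\tau(x)=(4\pi\tau)^{-1/2}e^{-x^2/(4\tau)}$, and interpret convolution with $K_0$ as the identity. As in Kalai, Moitra and Valiant (2010), we introduce the components one at a time.

**Lemma A.5 (Zero count).** *Let $w_j\ge0$ and $a_j,t_j\in\mathbb R$. For $t>\max_jt_j$ put*
$$f(x,t)=B(x,t)-\sum_{j=1}^Mw_jK_{t-t_j}(x-a_j).\tag{A.6}$$
*Then $S_t(f)\le2M+1$ for every such $t$.*

*Proof.* Order the times so that $t_1\le\dots\le t_M$, and fix $t_{M+1}>t_M$. For $0<\eta<1$ let $I_j=[a_j-\eta,a_j+\eta]$. Choose a continuous $\chi_j$ with values in $[0,1]$, equal to $1$ on $I_j$ and supported in $[a_j-2\eta,a_j+2\eta]$. Choose a continuous $\psi_j\ge0$, supported in $I_j$, with integral $w_j$. Starting from $f_0=B$, define
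$$h_j=\chi_j\max\{f_{j-1}(\cdot,t_j),0\}+\psi_j,\qquad f_j(\cdot,t)=f_{j-1}(\cdot,t)-K_{t-t_j}*h_j\quad(t\ge t_j).$$

Since every $h_j\ge0$, we have $f_j\le B$. Thus $f_j$ is negative on the parabola $x=\xi(t)$. Each $h_j$ is continuous with compact support, so the subtracted terms are $O(e^{-cx^2})$ on bounded time intervals. Hence $f_j$ is positive for large $x$, uniformly on $[t_j,t_{j+1}]$. Lemma A.4 gives $S_{t_{j+1}}(f_j)\le S_{t_j}(f_j)$.

At time $t_j$, we have $f_j\le0$ on $I_j$. Outside $I_j$, it either vanishes or has the sign of $f_{j-1}$. An alternating sequence for $f_j$ therefore has at most one point in $I_j$, and deleting that point loses at most two sign changes. So $S_{t_j}(f_j)\le S_{t_j}(f_{j-1})+2$. By (A.5) and induction, $S_{t_{M+1}}(f_M)\le2M+1$.

The bound $f_{j-1}\le B$ gives $\int h_j=w_j+O(\eta)$. As $\eta\to0$, the measures $h_j\,dx$ thus converge weakly to $w_j\delta_{a_j}$, and $f_M(\cdot,t_{M+1})\to f(\cdot,t_{M+1})$ pointwise. Any finite alternating sequence for the limit is alternating for $f_M$ when $\eta$ is small. ∎

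### A.4. Rigidity and proof of the theorem

**Proposition A.6.** *For every $\nu$ as above and every $\Phi\in\mathcal E_M$, the function $F(u)=\widehat\nu(u)e^{u^3/3}-\Phi(u)$ vanishes at $0$ to order at most $2M+1$.*

*Proof.* The function $F$ is entire and tends to infinity as $u\to+\infty$. So $F(u)=cu^N+O(u^{N+1})$ for some finite $N$ and $c\ne0$. Define $f$ by (A.6) with $t_j=-b_j$, and fix $t_*>\max(0,t_1,\dots,t_M)$. By (A.4),
$$\int e^{ux}f(x,t)\,dx=F(u)e^{tu^2}\qquad(t\ge t_*,\ |u|<t_*),$$
with absolute convergence. Thus $g=f(\cdot,t_*)$ has finite absolute moments of all orders. Its moments of order below $N$ vanish, and its $N$th moment is $cN!$. Uniqueness of Laplace transforms gives $f(\cdot,t_*+\tau)=K_\tau*g$.

Let $\phi$ be the standard normal density, $\mathrm{He}_N$ the probabilists' Hermite polynomial, and $\lambda=\sqrt{2\tau}$. By Taylor's theorem, as $\tau\to\infty$,
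$$\lambda f(\lambda z,t_*+\tau)=\int\phi(z-y/\lambda)\,g(y)\,dy=c\lambda^{-N}\mathrm{He}_N(z)\phi(z)+O(\lambda^{-N-1}).$$
Since $\mathrm{He}_N$ has $N$ simple real zeros, it alternates in sign at some points $z_0<\dots<z_N$. For large $\tau$, the function $f(\cdot,t_*+\tau)$ alternates at the points $\lambda z_i$. These points are $O(\sqrt\tau)$, so they lie to the right of $\xi(t_*+\tau)\sim-\tau^2$. Lemma A.5 gives $N\le2M+1$. ∎

*Proof of Theorem 2.2.* (i) Map $(w,a,b)\in\mathbb R^{2M+1}$ to the Taylor coefficients of orders $0,\dots,2M$ of $e^{bu^2}\sum_jw_je^{a_ju}$. The point supplied by Proposition A.2, with $b=-v/2$, maps to the jet of $e^{u^3/3}$. A vector $(\dot w,\dot a,\dot b)$ in the kernel of the derivative at that point satisfies
$$\sum_j(\dot w_j+w_j\dot a_ju+w_j\dot bu^2)e^{a_ju}\equiv_{2M}0.$$
Equivalently, for every polynomial $f$ of degree at most $2M$,
$$\sum_j\left[\dot w_jf(a_j)+w_j\dot a_jf'(a_j)+w_j\dot bf''(a_j)\right]=0.$$
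Take $f=P^2$ with $P=\prod_j(x-a_j)$. This gives $2\dot b\sum_jw_jP'(a_j)^2=0$, so $\dot b=0$. Hermite interpolation then gives $\dot w=\dot a=0$. The inverse function theorem proves (i), since the weights remain positive and the constant coefficient makes their sum one.

(ii) Let $\mathcal U\subset\mathcal J_{2M+1}$ be the neighbourhood of $1$ in Lemma A.1, with $\rho$ as in Section A.3. Then $e^{u^3/3}\mathcal U$ is a neighbourhood of the target jet. If it contained the jet of some $\Phi\in\mathcal E_M$, we would have $e^{\sigma^2u^2/2}\Phi\equiv_{2M+1}\widehat\nu\,e^{u^3/3}$. The left side belongs to $\mathcal E_M$, which contradicts Proposition A.6. ∎

## Appendix B. Statistical consequences

### B.1. Rescaling the posterior

The class $\mathcal Q_M$ and both divergences are invariant under invertible affine maps. We may therefore replace $\pi_n$ by
$$p_n=\tilde p_n/Z_n,\qquad\tilde p_n=\phi\,e^{\Gamma_n},\qquad\Gamma_n(x)=\tfrac12|x|^2-U_n(x),\qquad U_n(x)=nW_n(x/\sqrt n),$$
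where $\phi$ is now the standard normal density on $\mathbb R^d$.

Put $G_n(y)=\Gamma_n(n^{1/6}y)$. Its $2$-jet vanishes, and for $k\ge3$,
$$\nabla^kG_n(y)=-n^{-(k-3)/3}\,\nabla^kW_n(n^{-1/3}y).$$
Assumption 3.1 therefore gives
$$G_n\to T\quad\text{uniformly on }\{|y|\le1\},\text{ with all derivatives.}\tag{B.1}$$

For the tails, recall that $(1+|x|^2/n)^n$ increases with $n$. For every fixed $L\ge1$ and all large $n$, it follows that
$$(1+U_n)\,\tilde p_n\le Ce^{-U_n/2}\le C(1+|x|^2/L)^{-cL/2}.\tag{B.2}$$
By (B.1) and (B.2), $Z_n\asymp1$.

### B.2. From coefficients to densities

**Lemma B.1.** *Fix $0<\delta\le1/6$ and $K>0$, and put $s=n^{-\delta}$. Let $\Phi_n\in\mathcal E_M$ have exponents whose coefficients are bounded in $n$. Suppose that $\varepsilon_n\ge n^{-K}$ and*
$$|\Phi_n(sx)-e^{\Gamma_n(x)}|\le C\varepsilon_n(1+|x|)^K\qquad(|x|\le1/s).$$
*Then for large $n$ the density $q_n\propto\phi(x)\Phi_n(sx)$ belongs to $\mathcal Q_M$, and*
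$$\mathrm{KL}(q_n\|p_n)+\mathrm{KL}(p_n\|q_n)=O(\varepsilon_n^2),\qquad\mathrm{TV}(q_n,p_n)=O(\varepsilon_n).$$

*Proof.* Put $\tilde q_n=\phi(x)\Phi_n(sx)$, $Z_n'=\int\tilde q_n$ and $\Delta=\log(\tilde q_n/\tilde p_n)$. For large $n$, each term of $\tilde q_n$ is a non-negative multiple of a non-degenerate Gaussian density. Also $|\log\Phi_n(sx)|\le C(1+s^2|x|^2)$.

On $\{|x|\le1/s\}$, both $\Phi_n(sx)$ and $e^{\Gamma_n(x)}$ lie between positive constants. Hence on this ball
$$|\Delta|+|\tilde q_n-\tilde p_n|/\phi\le C\varepsilon_n(1+|x|)^K.$$
On all of $\mathbb R^d$ and for large $n$,
$$|\Delta|\le C(1+|x|^2)+U_n,\qquad\tilde q_n\le Ce^{-|x|^2/4},\qquad U_n\le Cne^{|x|^2/8}.$$
Together with (B.2), these bounds make $\int_{|x|>1/s}(\tilde p_n+\tilde q_n)(1+|\Delta|)$ smaller than every power of $1/n$.

Thus $Z_n'\asymp1$, and both $|Z_n'-Z_n|$ and $\int\tilde p_n|\Delta|$ are $O(\varepsilon_n)$. The sum of the two divergences is
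$$\int(q_n-p_n)\Delta=\frac1{Z_n'}\int(\tilde q_n-\tilde p_n)\Delta+\left(\frac1{Z_n'}-\frac1{Z_n}\right)\int\tilde p_n\Delta=O(\varepsilon_n^2).$$
Pinsker's inequality gives the total-variation bound. ∎

### B.3. From densities to coefficients

A mixture can be close to $p_n$ and still have very large derivatives near a narrow component of small weight. The next lemma finds a point where this does not happen.

**Lemma B.2.** *Fix $d,M,K,r$. Let $D$ be the sum of a real polynomial of degree at most $K$ and a real linear combination of $M$ exponentials of real polynomials of degree at most two. There is a point $x_0$ in the cube $\mathcal C=[-1,1]^d$ such that*
$$\max_{|\alpha|\le r}|\partial^\alpha D(x_0)|\le C\,\|D\|_{L^1(\mathcal C)},$$
*where $C$ depends only on $d,M,K,r$.*

*Proof.* We first bound the number of real zeros of a non-zero univariate function $\sum_{j=1}^LP_je^{Q_j}$, with $\deg P_j\le k$ and $\deg Q_j\le2$, by a number $N(L,k)$. Take $N(1,k)=k$. For $L>1$, divide by $e^{Q_L}$ and differentiate $k+1$ times. If the result vanishes identically, the quotient was a polynomial of degree at most $k$. Otherwise the result has $L-1$ terms with polynomial factors of degree at most $2k+1$. By Rolle's theorem we may take $N(L,k)=k+1+N(L-1,2k+1)$.

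It follows that, on each line parallel to a coordinate axis, every derivative of $D$ of order at most $r$ either vanishes identically or has at most $N=N(M+1,\max(K,r))$ zeros.

Let $h=\partial^\alpha D$ with $|\alpha|<r$. A segment in direction $i$ splits into at most $N+1$ intervals on which $h$ is monotone. So the integral of $|\partial_ih|$ over the part of the segment where $|h|\le H$ is at most $2H(N+1)$. By Markov's inequality and Fubini's theorem, for $H,\lambda>0$,
$$\operatorname{vol}\{x\in\mathcal C:|h|\le H,\ |\partial_ih|>\lambda H\}\le2^d(N+1)/\lambda.$$

We may assume that $E=\|D\|_{L^1(\mathcal C)}$ is positive. Remove these sets for all $i$ and all $|\alpha|<r$, with $H=\lambda^{|\alpha|+1}E$. Remove also $\{|D|>\lambda E\}$, which has volume at most $1/\lambda$. If $\lambda$ is large in terms of $d,N,r$, some point of $\mathcal C$ remains. At that point, induction on $|\alpha|$ gives $|\partial^\alpha D|\le\lambda^{|\alpha|+1}E$ for all $|\alpha|\le r$. ∎

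For $\Phi\in\mathcal E_M$, let $L_k(\Phi)$ be the homogeneous Taylor term of degree $k$ of $\log\Phi$ at $0$.

**Lemma B.3.** *Fix $r\ge3$. Suppose that $q_n\in\mathcal Q_M$ and $e_n=\mathrm{TV}(q_n,p_n)\to0$ along a subsequence. Along it, there are $\Phi_n\in\mathcal E_M$ with*
$$L_k(\Phi_n)=O(n^{-1/2}+e_n)\qquad(k=1,2),$$
$$L_k(\Phi_n)=n^{-(k-2)/2}\,(T_k+o(1))+O(e_n)\qquad(3\le k\le r).$$

*Proof.* Let $P_n$ be the Taylor polynomial of $e^{\Gamma_n}$ of degree $6r$ at $0$. By (B.1), the derivatives of $e^{\Gamma_n}$ of order $6r+1$ are $O(n^{-r})$ on $\mathcal C$. Hence $e^{\Gamma_n}-P_n=O(n^{-r})$ in $C^r(\mathcal C)$.

The function $\Psi_n=Z_nq_n/\phi$ is a non-negative combination of $M$ exponentials of polynomials of degree at most two, and $\|\Psi_n-P_n\|_{L^1(\mathcal C)}=O(e_n+n^{-r})$. Lemma B.2 gives $x_n\in\mathcal C$ with
$$\partial^\alpha(\Psi_n-e^{\Gamma_n})(x_n)=O(e_n+n^{-r})\qquad(|\alpha|\le r).$$
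Since $e^{\Gamma_n}\to1$ in $C^r(\mathcal C)$, the chain rule gives the same estimate for $\partial^\alpha(\log\Psi_n-\Gamma_n)(x_n)$.

Put $\Phi_n(u)=\Psi_n(x_n+u)/\Psi_n(x_n)$, which belongs to $\mathcal E_M$. The first two derivatives of $\Gamma_n$ are $O(n^{-1/2})$ on $\mathcal C$. For $k\ge3$, we have $\nabla^k\Gamma_n(x_n)=-n^{-(k-2)/2}\nabla^kW_n(x_n/\sqrt n)$ and $\nabla^kW_n(x_n/\sqrt n)\to\nabla^kW(0)$. The two estimates follow. ∎

### B.4. Proof of Theorem 3.2

*Lower bound.* Put $r=2M+1$ and $s=n^{-1/6}$. If the total-variation bound fails, there are $q_n\in\mathcal Q_M$ with $e_n=o(s^r)$ along a subsequence. Take $\Phi_n$ from Lemma B.3, and let $\tilde\Phi_n(u)=\Phi_n(u/s)\in\mathcal E_M$. Then $L_k(\tilde\Phi_n)=s^{-k}L_k(\Phi_n)$. This tends to $0$ for $k=1,2$, and it equals $s^{2k-6}(T_k+o(1))+o(1)$ for $3\le k\le r$.

The $r$-jets of $\tilde\Phi_n$ therefore converge to the $r$-jet of $e^T$. Restrict these functions to a line through $0$ on which $T$ does not vanish identically. The restrictions belong to the univariate class $\mathcal E_M$, which contradicts Theorem 2.2(ii). Pinsker's inequality gives the Kullback–Leibler bound.

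*Upper bound.* Let $d=1$. By (B.1) and Theorem 2.2(i), for large $n$ there is $\Phi_n\in\mathcal E_M$ with bounded parameters, a common quadratic coefficient, and $\Phi_n\equiv_{2M}e^{G_n}$. Taylor's theorem gives $|\Phi_n(y)-e^{G_n(y)}|\le C|y|^{2M+1}$ for $|y|\le1$. Apply Lemma B.1 with $\delta=1/6$ and $\varepsilon_n=n^{-(2M+1)/6}$. The common quadratic coefficient gives the components of $q_n$ a common variance. ∎

## Appendix C. Component counts in dimension $d$

### C.1. Proof of Theorem 3.3

Taking $\Phi_n=1$ in Lemma B.1 gives $\mathrm{TV}_{n,M}=O(n^{-1/2})$ and $\mathrm{KL}_{n,M}=O(n^{-1})$ for every $M$.

*The case $M\le\operatorname{sr}(T)$.* Suppose that $\mathrm{TV}_{n,M}=o(n^{-1/2})$ along a subsequence. Lemma B.3 gives $\Phi_n\in\mathcal E_M$ with $\sqrt n\,L_3(\Phi_n)\to T$. The $M$ linear forms of $\Phi_n$ coincide on some subspace $Y_n$ of codimension $M-1$. On $Y_n$, the function $\log\Phi_n$ is the sum of a linear form and an even function, so $L_3(\Phi_n)$ vanishes there. By compactness of the Grassmannian, $T$ vanishes on a subspace of codimension $M-1$. This contradicts $M\le\operatorname{sr}(T)$, and Pinsker's inequality completes the case.

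*The case $M>\operatorname{sr}(T)$.* Choose linear forms $a_1,\dots,a_{M-1}$, some possibly zero, that generate an ideal containing $T$. Put $a_M=-\sum_{j<M}a_j$. There are then quadratic forms $R_j$ with
$$MT+\tfrac13\sum_{j=1}^Ma_j^3=\sum_{j=1}^Ma_jR_j.$$
Since $\sum_ja_j=0$, we may subtract from each $R_j$ their average, and so assume $\sum_jR_j=0$. Define
$$\Phi=\frac1M\sum_j\exp\left(a_j+R_j-\tfrac12a_j^2\right).$$
Its terms of degrees one, two and three are the averages of $a_j$, $R_j$ and $a_jR_j-a_j^3/3$. These averages equal $0$, $0$ and $T$. By (B.1), on the unit ball,
$$|\Phi(y)-e^{G_n(y)}|\le C\left(\|T_{3,n}-T\|\,|y|^3+|y|^4\right).$$
Lemma B.1 applies with $\varepsilon_n=\|T_{3,n}-T\|\,n^{-1/2}+n^{-2/3}=o(n^{-1/2})$.

*Generic slice rank.* The $k$-dimensional subspaces are covered by finitely many graph charts, each with $k(d-k)$ parameters. Vanishing on a given such subspace imposes $\binom{k+2}3$ independent linear conditions on a cubic form. If $k\ge\sqrt{6d}$, then $\binom{k+2}3>k(d-k)$. The cubics that vanish on some $k$-dimensional subspace therefore lie in finitely many polynomial images of spaces of smaller dimension, and hence in a proper algebraic subset. ∎

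### C.2. Building blocks with $O(d)$ components

Fix $m$ and $\beta$ as in Theorem 3.4(a). Choose $0<\delta<1/6$ and an integer $R\ge2$, depending only on $m$ and $\beta$, such that
$$s=n^{-\delta}\quad\text{and}\quad\eta=n^{-1/2}s^{-3}\qquad\text{satisfy}\qquad\eta^{m+1}\le n^{-\beta},\quad s^{R+1}\le n^{-\beta}.$$

The polynomials in $y$ below may depend on $n$, but their coefficients are bounded in $n$. Say that a function $f_n$ *costs at most $N$* if there are $\Phi_n\in\mathcal E_N$, with exponent coefficients bounded in $n$, such that
$$|\Phi_n(y)-f_n(y)|\le C\left(|y|^{R+1}+\eta^{m+1}\right)\qquad(|y|\le1).$$
Costs add under convex combinations. Multiplication by $e^z$, where $\deg z\le2$ and $z(0)=0$, leaves the cost unchanged. This is the common shift in $d$ dimensions.

**Lemma C.1.** *Let $z_1,\dots,z_p$ be polynomials of degree at most two that vanish at $0$, and write $z=(z_1,\dots,z_p)$. Let $V$ be a cubic form, and let $F$ be a fixed real entire function of $p$ variables with $F(0)=1$. Each of the following costs at most $C_{p,R}\,d$:*
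$$\text{(i) }1+z_1,\qquad\text{(ii) }F(z),\qquad\text{(iii) }1+\eta^mV,\qquad\text{(iv) }1+\eta^mz_1\cdots z_pV.$$

*Proof.* By Lemma A.1, the univariate polynomials $1+u$ and $1\pm u^2$ are $R$-jets of members of $\mathcal E_{R+1}$. Substituting a linear form $\ell$ shows that $1+\ell$ and $1\pm\ell^2$ cost at most $R+1$.

(i) By the spectral theorem, $z_1=\ell_0+\sum_{i=1}^d\pm\ell_i^2$ with bounded linear forms. So $1+z_1$ is the average of $1+(d+1)\ell_0$ and the $d$ functions $1\pm(d+1)\ell_i^2$.

(ii) First regard $z$ as a vector of independent variables. Let $\alpha$ range over $\{0,\dots,R\}^p$, and put $N_0=(R+1)^p$ and $Q(z)=N_0^{-1}\sum_\alpha e^{\alpha\cdot z}$. By the Vandermonde determinant in each variable, the functions $e^{\alpha\cdot z}$ span all $R$-jets in $z$. Since $F-Q$ vanishes at $0$, its $R$-jet has the form $\sum_iz_iP_i(z)$. Expanding each $P_i$ in these exponentials gives fixed vectors $c_\alpha$ with
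$$F(z)=\frac1{N_0}\sum_\alpha e^{\alpha\cdot z}(1+c_\alpha\cdot z)+O(|z|^{R+1}).$$
Now substitute $z=z(y)=O(|y|)$. Each summand has the cost of a function of type (i).

(iii) Write $V=\sum_{i=1}^dy_iQ_i$ with quadratic forms $Q_i$. Then
$$\frac1{2d}\sum_{i=1}^d\left[(1+y_i)e^{d\eta^mQ_i}+(1-y_i)e^{-d\eta^mQ_i}\right]=1+\eta^mV+O(\eta^{2m}).$$
The left side costs at most $2d(R+1)$, and $2m\ge m+1$.

(iv) Choose fixed scalars $\gamma_\alpha$ with $z_1\cdots z_p=N_0^{-1}\sum_\alpha\gamma_\alpha e^{\alpha\cdot z}+O(|z|^{R+1})$. Up to an error $O(|y|^{R+1})$,
$$1+\eta^mz_1\cdots z_pV=\frac12\,\bigl(2-Q(z)\bigr)+\frac1{2N_0}\sum_\alpha e^{\alpha\cdot z}\left(1+2\gamma_\alpha\eta^mV\right).$$
This is a convex combination of one function of type (ii) and $N_0$ shifted functions of type (iii). ∎

### C.3. Proof of Theorem 3.4

(a) Put $D_k=s^{2k-6}T_{k,n}$ for $3\le k\le m+2$. These forms have bounded coefficients. Uniformly on $|y|\le1$, Taylor's theorem gives
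$$\Gamma_n(y/s)=\sum_{k=3}^{m+2}\eta^{k-2}D_k(y)+O(\eta^{m+1}),$$
and hence
$$e^{\Gamma_n(y/s)}=1+\sum_{i=1}^m\eta^iC_i(y)+O(\eta^{m+1}).$$
Here $C_i$ is the sum of the $2^{i-1}$ products $D_{k_1}\cdots D_{k_l}/l!$ over the ordered tuples with $(k_1-2)+\dots+(k_l-2)=i$.

A form of degree $k$ is a sum of at most $d^{k-2}$ products of $k-2$ coordinates with one quadratic form. It is also a sum of at most $d^{k-3}$ products of $k-3$ coordinates with one cubic form.

For $i<m$, use the first decomposition on every factor. This writes $C_i$ as a sum of at most $2^{i-1}d^i$ products $z_1\cdots z_p$ of linear and quadratic forms, with $1\le p\le2m$. For $i=m$, use the second decomposition on the last factor and the first on the others. This writes $C_m$ as a sum of at most $2^{m-1}d^{m-1}$ products $z_1\cdots z_pV$, with $V$ cubic and $0\le p\le2m$.

Thus $e^{\Gamma_n(y/s)}=1+\sum_{h=1}^Nf_h+O(\eta^{m+1})$, where $N\le2^md^{m-1}$ and each $f_h$ is one of these products times its power of $\eta$. The main term is the average of the functions $1+Nf_h$. After bounded scalars are absorbed into one factor, each of them is covered by Lemma C.1. The total cost is at most $C_{m,\beta}\,d^m$.

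With $y=sx$, the approximation error is at most $Cn^{-\beta}(1+|x|)^{R+1}$ on $|x|\le1/s$. Lemma B.1 proves (a).

(b) Suppose that $\mathrm{TV}_{n,M}=o(n^{-m/2})$ along a subsequence. Lemma B.3 with $r=m+2$ gives $n^{(k-2)/2}L_k(\Phi_n)\to T_k$ for $3\le k\le m+2$. So $(T_3,\dots,T_{m+2})$ lies in the closure of the image of
$$(\lambda,\Phi)\longmapsto\left(\lambda^{k-2}L_k(\Phi)\right)_{k=3}^{m+2},\qquad\lambda\in\mathbb R,\ \Phi\in\mathcal E_M.$$
The common shift leaves $L_k$ unchanged for $k\ge3$, so we may take the first exponent of $\Phi$ to be zero. Since $\Phi(0)=1$, the map is then polynomial in $1+(M-1)\binom{d+2}2$ real parameters.

Its target has dimension $\binom{d+m+2}{m+2}-\binom{d+2}2$, which is larger by hypothesis. The coordinates of the map are therefore algebraically dependent. A non-zero polynomial, depending only on $d,m,M$, vanishes on the image and hence on its closure. This proves (b).

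The final assertion follows because $\left(\binom{d+m+2}{m+2}-1\right)\big/\binom{d+2}2\ge c_md^m$ for some $c_m>0$. ∎

## Appendix D. Remarks on the hypotheses

**Remark D.1 (Examples).** For Poisson observations with mean $\mu>0$ and a flat prior on the log-mean,
$$W_n(y)=\bar X_n\left(e^{y/\sqrt{\bar X_n}}-1-y/\sqrt{\bar X_n}\right).$$
Assumption 3.1 holds almost surely, and $T(y)=-y^3/(6\sqrt\mu)\neq0$. Theorem 3.2 gives the exact rate for every $M$.

The assumption also holds almost surely for well-specified logistic regression with a Gaussian prior and bounded i.i.d. covariates whose second-moment matrix is non-singular. Consistency of the mode and the uniform law of large numbers give the local convergence. Convexity then gives at least linear growth away from the mode, and the growth is at most quadratic.

**Remark D.2 (Scope).** Lemma B.1 controls both directions of the Kullback–Leibler divergence, and the lower bounds are proved in total variation. All three theorems of Section 3 therefore also hold with $\mathrm{KL}(\pi_n\|q)$ in place of $\mathrm{KL}(q\|\pi_n)$. Theorem 3.2 and the threshold in Theorem 3.3 require no genericity. Theorem 3.4(b) does, and a structured posterior may need fewer components. Positivity of the weights keeps the difference negative on the parabola in Lemma A.5, so Theorem 2.2(ii) makes no claim about signed mixtures.
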